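\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\MAIS}{\mathsf{MAIS}}
\newcommand{\GIC}{\mathsf{GIC}}
\newcommand{\GICC}{\mathsf{GICC}}
\newcommand{\MIC}{\mathsf{MIC}}
\newcommand{\MICC}{\mathsf{MICC}}
\newcommand{\minrk}{\mathsf{minrk}}
\begin{document}

\title{Merged Interlinked Cycles and the Worst-Case Gap Between Scalar Linear Index Codes\\ and the MAIS Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A unicast index coding problem with $N$ receivers is described by a digraph, and no index code is shorter than the order of a maximum acyclic induced subgraph (MAIS). Clique covers come within a factor $O(N/\log^2N)$ of this bound when side information is symmetric. For general digraphs the best known factor is $O(N/\log N)$, and covers by cliques, cycles or partial cliques cannot improve it. We pass this barrier by merging the coded symbols of many generalized interlinked cycles. For every digraph, a deterministic polynomial-time algorithm finds a scalar XOR code within a factor $O(N(\log\log N)^2/\log^2N)$ of the MAIS bound, and hence of every code, linear or not. For scalar linear codes over any fixed finite field, this worst-case ratio to the MAIS bound is best possible up to $O((\log\log N)^2)$. On almost every tournament, where no two receivers know each other's messages, our code has length $O(N(\log\log N)^2/\log N)$. There, scalar linear codes over such a field need $\Omega(N/\log N)$ symbols, and the covers above need at least $N/2$.
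\end{abstract}

\begin{IEEEkeywords}
Index coding, interlinked cycles, MAIS bound, minrank, approximation algorithms, tournaments.
\end{IEEEkeywords}

\section{Introduction}

In index coding \cite{BK}, one sender serves $N$ receivers over a noiseless broadcast channel, and shortens the broadcast by using the messages that the receivers already hold. We study the unicast setting, where an instance is a digraph. The shortest scalar linear code has length equal to the \emph{minrank} of the digraph, and every code is at least as long as the order of a maximum acyclic induced subgraph (MAIS) \cite{BBJK}.

Graph-theoretic schemes search the digraph for structures that have short codes. These include cliques and partial cliques \cite{BK}, cycles \cite{CASL,NTZ}, local colorings \cite{SDL}, and interlinked cycles \cite{ICC}. Thapa, Ong and Johnson \cite{GICC} introduced the generalized interlinked cycle ($\GIC$) and the cover scheme based on it ($\GICC$). They showed that it meets the MAIS bound on a class of digraphs and that it beats the earlier schemes on examples. They left approximation algorithms as future work. This raises the question of what interlinked cycles can guarantee on an \emph{arbitrary} digraph.

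The known general guarantees come from cliques. Blasiak, Kleinberg and Lubetzky \cite{BKL} approximated the optimal broadcast rate within $O(N\log\log N/\log N)$. Chawin and Haviv \cite{CH} improved the factor to $O(N/\log N)$ for digraphs, and to $O(N/\log^2N)$ for symmetric side information, by comparing a clique cover with the MAIS bound. Tournaments explain the difference between these two factors. A typical tournament has no acyclic set of more than $O(\log N)$ vertices \cite{EM}, and it has no clique on two vertices. So clique covers can miss the MAIS bound by a factor $\Omega(N/\log N)$. Section~\ref{sec:comp} shows the same for cycles, partial cliques and local colorings.

\subsection{Our Contributions}
We define a \emph{merged interlinked cycle} ($\MIC$), in which many $\GIC$s share their coded symbols. It has no pair of opposite arcs, yet it compresses almost as well as a clique of the same degree. We prove that a digraph with no large acyclic set can be almost covered by $\MIC$s and cliques. This gives, for every digraph and in polynomial time, a scalar XOR code within a factor
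\[
O\big(N(\log\log N)^2/\log^2N\big)
\]
of the MAIS bound (Theorem~\ref{thm:main}). Over every fixed finite field, we thereby determine the minrank of a random tournament, and the worst-case ratio of minrank to the MAIS bound, up to a factor $O((\log\log N)^2)$ (Theorem~\ref{thm:tour} and Corollary~\ref{cor:ratio}). We do not close this last gap. If messages may be split, random tournaments have codes of length $(2+o(1))N/\log N$ (Theorem~\ref{thm:vec}). Finally, the original $\GICC$ scheme already has length $o(N)$ when the MAIS bound is polylogarithmic (Theorem~\ref{thm:gicc}).

Several ingredients are borrowed. Vaddi and Rajan \cite{VR} studied a different kind of overlap between interlinked cycles. Treating interference as a new message that several receivers want is familiar from \cite{MT}. Our covering step adapts to digraphs the argument of Fox and Sudakov \cite{FS} for the Pr\"omel--R\"odl theorem \cite{PR}, which builds on \cite{EH,ESzem,GRR}. Repeated use of a Ramsey argument for approximation goes back to \cite{BH}. Our lower bound applies the counting method of Golovnev, Regev and Weinstein \cite{GRW} to tournaments.

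\section{Definitions}

Let $D$ be a digraph on $N\ge4$ vertices. Receiver $i$ requests $x_i\in\{0,1\}^t$, and it knows $x_j$ exactly when $i\to j$ is an arc. Logarithms are to base two, and $L\triangleq\log N$.

\begin{definition}[Index code]
An index code is a function of the messages from which each receiver, using the messages it knows, can recover its request. Its \emph{length} is the number of bits sent divided by $t$. The least length is $\beta_t(D)$, and $\beta(D)\triangleq\inf_t\beta_t(D)$. A code is \emph{scalar linear} over a field $\mathbb F$ if messages are elements of $\mathbb F$ and it sends linear combinations of them. The least number of combinations is $\minrk_{\mathbb F}(D)$.
\end{definition}

A matrix \emph{fits} $D$ if its diagonal entries are nonzero and its other nonzero entries lie on arcs of $D$. Then $\minrk_{\mathbb F}(D)$ is the least rank of such a matrix \cite{BBJK}. Call a vertex set \emph{acyclic} if it induces no directed cycle, and let $\MAIS(D)$ be the largest size of an acyclic set. By \cite{BBJK},
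\begin{equation}\label{eq:mais}
\MAIS(D)\le\beta(D)\le\beta_t(D).
\end{equation}
Also $\MAIS(D)\le\minrk_{\mathbb F}(D)$, because an acyclic set gives a triangular submatrix.

\begin{definition}[Oriented digraph, clique and copy]
A digraph is \emph{oriented} if it has no two opposite arcs. A \emph{tournament} has exactly one arc between any two vertices, and a \emph{clique} has both. The \emph{degree} of a vertex is its in-degree plus its out-degree. A \emph{copy} of $H$ in $D$ is a sub-digraph isomorphic to $H$, not necessarily induced.
\end{definition}

A code for $H$ serves the receivers of any copy of $H$. A clique is served by one symbol, the XOR of its messages.

\section{The $\MIC$ Structure and Code Construction}\label{sec:mic}

\subsection{Description of a $K$-$\MIC$ structure}

A $K$-$\GIC$ \cite{GICC} has $K$ \emph{inner} vertices. From each of them to each other one there is exactly one path with no further inner vertex. The digraph is the union of these paths, and no cycle contains exactly one inner vertex. We only need $\GIC$s with no arc between non-inner vertices. The code sends the XOR of the inner messages and, for each non-inner vertex, the XOR of its message with those of its out-neighbors.

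Let $h\ge1$ and $K=2^h$. For a binary string $\sigma$ of length $|\sigma|\in\{1,\dots,h\}$, let $B_\sigma\subseteq\{0,1\}^h$ be the set of strings that begin with $\sigma$. Let $\bar\sigma$ be $\sigma$ with its last bit flipped. Take $\{0,1\}^h$ as the inner vertices. For each $\sigma$, add a non-inner vertex $z_\sigma$ with arcs from all of $B_{\bar\sigma}$ and to all of $B_\sigma$. This is a $K$-$\GIC$, since the path from $a$ to $b$ is determined by the first bit in which they differ.

If every $z_\sigma$ is a dummy vertex whose message is zero, this $\GIC$ uses no side information, and its code is longer than uncoded transmission. The gain comes from taking many such $\GIC$s and letting them share the symbols of their dummy vertices.

Let $F$ be the field with $2K$ elements. We use one $\GIC$ for each point $c\in F^2$. Give the $2K-2$ strings $\sigma$ distinct slopes in $F$. Cut each line with the slope of $\sigma$ into sets of $2^{|\sigma|}$ points, called \emph{$\sigma$-groups}. For each $\sigma$, the $\sigma$-groups partition $F^2$. Two distinct points lie in a common $\sigma$-group for at most one $\sigma$.

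\begin{definition}[$K$-$\MIC$]
The digraph $M_K$ has vertex set $F^2\times\{0,1\}^h$. It has the arc $(c,a)\to(c',b)$ exactly when, for some $\sigma$, the points $c\ne c'$ lie in a common $\sigma$-group, $a\in B_{\bar\sigma}$, and $b\in B_\sigma$.
\end{definition}

The dummy vertices are not part of $M_K$.

\subsection{Code construction for a $K$-$\MIC$ structure}

The symbols of the $\GIC$ at the point $c$ are
\[
w_c\triangleq\bigoplus_{a\in\{0,1\}^h}x_{c,a},\qquad
y_{c,\sigma}\triangleq\bigoplus_{b\in B_\sigma}x_{c,b}.
\]
The sender transmits
\begin{enumerate}
\item $w_c$ for every $c\in F^2$, and
\item $w_{\sigma,\Gamma}\triangleq\bigoplus_{c\in\Gamma}y_{c,\sigma}$ for every $\sigma$ and every $\sigma$-group $\Gamma$.
\end{enumerate}

\begin{proposition}\label{prop:mic}
The digraph $M_K$ is oriented, has $4K^3$ vertices, and has all degrees below $2hK$. For every $t\ge1$, the symbols above form an index code for $M_K$ with $(h+1)/K$ symbols per vertex.
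\end{proposition}

\begin{IEEEproof}
All arcs between the points $c$ and $c'$ come from one string $\sigma$. Their tails have second coordinate in $B_{\bar\sigma}$, and their heads have it in the disjoint set $B_\sigma$. So $M_K$ is oriented.

Fix a vertex $(c,a)$. For each $j\in\{1,\dots,h\}$ there is one string $\sigma_j$ of length $j$ with $a\in B_{\bar\sigma_j}$. It gives $(2^j-1)2^{h-j}<K$ out-neighbors. Hence the out-degree is below $hK$, and the same count applies to the in-degree.

There are $4K^2$ symbols $w_c$. For each $j$ there are $2^j$ strings of length $j$, each with $4K^2/2^j$ groups. The length is therefore $4K^2(h+1)$.

For decoding, let $\Gamma_j$ be the $\sigma_j$-group containing $c$. Receiver $(c,a)$ knows $x_{c',b}$ for all $c'\in\Gamma_j\setminus\{c\}$ and $b\in B_{\sigma_j}$. So it obtains $y_{c,\sigma_j}$ from $w_{\sigma_j,\Gamma_j}$. The sets $B_{\sigma_1},\dots,B_{\sigma_h}$ partition $\{0,1\}^h\setminus\{a\}$, and thus
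\[
x_{c,a}=w_c\oplus y_{c,\sigma_1}\oplus\dots\oplus y_{c,\sigma_h}.
\]
\end{IEEEproof}

With sums and differences in place of XOR, the code works over every field.

\begin{remark}
Oriented digraphs with short codes are known from work on fooling sets \cite{FHLT,SA}. On $n$ vertices, however, their minrank is at least $\sqrt n$ \cite{DHS}. So an oriented structure on $O(\log N)$ vertices compresses by only $O(\sqrt{\log N})$ under scalar linear coding. What matters below is the degree of the structure. With degree $\Delta$, the digraph $M_K$ compresses by $\Omega(\Delta/\log^2\Delta)$.
\end{remark}

\section{Results}

For an integer $k\ge1$, put
\[
\lambda_k\triangleq\log\Big(2+\frac kL\Big),\qquad
X_k\triangleq\frac{L}{2^{12}\lambda_k^2}.
\]
The next proposition finds the structures that we code on.

\begin{proposition}\label{prop:find}
Let $U$ be a set of at least $\sqrt N$ vertices of $D$, and let $k\ge1$ be an integer. In deterministic polynomial time one can do the following.
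\begin{enumerate}
\item[(a)] If $k\le L/8$, find in $U$ either an acyclic set of size $k+1$ or a clique of size greater than $L^2/(400k)$.
\item[(b)] If $k>L/8$, let $\Delta\le X_k$ be a positive integer, and let $H$ be a given oriented digraph with degrees at most $\Delta$ and at most $4^\Delta$ vertices. Find in $U$ an acyclic set of size $k+1$, a clique of size greater than $\Delta$, or a copy of $H$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:find}.
\end{IEEEproof}

\begin{definition}[Merged interlinked cycle cover ($\MICC$)]
The scheme runs in rounds $k=1,2,\dots$, and it enters round $k$ holding an acyclic set of size $k$. A round starts with $U=V(D)$.
\begin{enumerate}
\item If $k\le L/8$, it applies Proposition~\ref{prop:find}(a) repeatedly.
\item If $k>L/8$ and $X_k\ge4$, it takes the largest $h\ge1$ with $h2^{h+1}\le X_k$. It applies Proposition~\ref{prop:find}(b) repeatedly, with $K=2^h$, $\Delta=2hK$ and $H=M_K$.
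\item Otherwise it sends all messages uncoded and stops.
\end{enumerate}
In cases 1 and 2, every clique or copy of $M_K$ that is found is removed from $U$. If an acyclic set of size $k+1$ is found, the round is abandoned and round $k+1$ begins. If $|U|$ falls below $\sqrt N$, the scheme codes each removed structure, sends the remaining messages uncoded, and stops. We write $\ell_{\MICC}(D)$ for the resulting length.
\end{definition}

Case 2 is a valid use of Proposition~\ref{prop:find}(b), by Proposition~\ref{prop:mic} and because $4K^3=2^{3h+2}\le4^\Delta$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For every digraph $D$ on $N\ge4$ vertices, the $\MICC$ scheme runs in deterministic polynomial time. It returns an acyclic set, of size $k$ say, and a scalar XOR index code that is valid for every $t\ge1$, such that
\begin{equation}\label{eq:ratio}
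\ell_{\MICC}(D)\le C\,\frac{N(\log\log N)^2}{\log^2N}\cdot k .
\end{equation}
Moreover, with $g\triangleq8+L/\lambda_k^2$,
\begin{equation}\label{eq:abs}
\ell_{\MICC}(D)\le C\,N\,\frac{\log^2g}{g}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
There are at most $N$ rounds, each with at most $N$ uses of Proposition~\ref{prop:find}. Let $k$ be the last round, and write $\ell=\ell_{\MICC}(D)$. Note that $8\le g\le8+L$ and $\sqrt N=O(N/L^2)$.

(Case 1) Each clique costs one symbol, so
\[
\ell\le400kN/L^2+\sqrt N .
\]
This gives \eqref{eq:ratio}. As $k\le L/8$, it also gives $\ell=O(N/L)$, and hence \eqref{eq:abs}.

(Case 2) Each clique has more than $\Delta\ge K$ vertices. So every removed structure costs at most $(h+1)/K$ symbols per vertex. The maximality of $h$ gives $4(h+1)K>X_k$. Also $h+1\le\log X_k\le\log g$, and $g=8+2^{12}X_k\le2^{13}X_k$. Therefore
\[
\ell\le\frac{4(h+1)^2N}{X_k}+\sqrt N\le2^{15}N\frac{\log^2g}{g}+\sqrt N,
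\]
which gives \eqref{eq:abs}.

(Case 3) Here $g<8+2^{14}$, so $\ell=N$ satisfies \eqref{eq:abs}.

In cases 2 and 3 we have $k/L>1/8$, and so $\lambda_k^2=O(k/L)$. Thus
\[
\frac{\log^2g}{g}\le\frac{\lambda_k^2\log^2(8+L)}{L}=O\Big(\frac{k\log^2L}{L^2}\Big),
\]
and \eqref{eq:ratio} follows from \eqref{eq:abs}.
\end{IEEEproof}

\subsection{The $\MICC$ scheme approximates the optimal broadcast rate}

\begin{corollary}
The $\MICC$ scheme approximates $\beta(D)$, every $\beta_t(D)$, and the minrank over every field, within a factor $O(N(\log\log N)^2/\log^2N)$. Also, $\ell_{\MICC}(D)=o(N)$ along any sequence of digraphs with $\log\MAIS(D)=o(\sqrt{\log N})$.
\end{corollary}

\begin{IEEEproof}
Each of these quantities lies between $\MAIS(D)\ge k$ and $\ell_{\MICC}(D)$, so \eqref{eq:ratio} applies. Under the second hypothesis $\lambda_k^2=o(L)$, so $g\to\infty$ in \eqref{eq:abs}.
\end{IEEEproof}

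\subsection{The $\MICC$ scheme is near-optimal among scalar linear codes on almost every tournament}

Let $T_N$ be the tournament whose arcs are directed by independent fair coins. An event holds \emph{with high probability} if its probability tends to one as $N\to\infty$.

\begin{theorem}\label{thm:tour}
With high probability, $\MAIS(T_N)\le2L+2$ and, for every field $\mathbb F$ with at most $N$ elements,
\begin{align*}
\frac{N}{16\log N}<\minrk_{\mathbb F}(T_N)&\le\ell_{\MICC}(T_N)\\
&=O\Big(\frac{N(\log\log N)^2}{\log N}\Big).
\end{align*}
\end{theorem}

\begin{IEEEproof}
As in \cite{EM}, the expected number of acyclic sets of size $j=\lceil2L\rceil+2$ is at most $N^j2^{-j(j-1)/2}\le2^{-j/2}$. This bounds $\MAIS(T_N)$, and \eqref{eq:ratio} then gives the upper bound. The lower bound is proved in Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{corollary}\label{cor:ratio}
Fix a finite field $\mathbb F$. The maximum of $\minrk_{\mathbb F}(D)/\MAIS(D)$ over digraphs on $N$ vertices is $\Omega(N/\log^2N)$ and $O(N(\log\log N)^2/\log^2N)$.
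\end{corollary}

\begin{IEEEproof}
Use Theorem~\ref{thm:tour} for the first bound and Theorem~\ref{thm:main} for the second.
\end{IEEEproof}

\subsection{Splitting messages removes the factor $(\log\log N)^2$ on random tournaments}

When messages can be split, we may place a $\GIC$ on every set of $m$ receivers at once. We now give it one dummy vertex for each inner vertex.

\begin{theorem}\label{thm:vec}
With high probability, $\beta(T_N)\le(2+o(1))N/\log N$.
\end{theorem}

\begin{IEEEproof}
Let $m=\lfloor L-10\log L\rfloor$ and $\mu=N2^{1-m}\ge L^{10}$. There are at most $2^{L^2}$ sets of $m-1$ vertices. By the Chernoff bound, with high probability each of them has $(1\pm L^{-2})\mu$ common out-neighbors and $(1\pm L^{-2})\mu$ common in-neighbors. Assume this holds.

Split $x_v$ into $\binom{N-1}{m-1}$ equal parts $x_{v,S}$, one for each $(m-1)$-set $S$ with $v\notin S$. For each $m$-set $I$, send $\bigoplus_{v\in I}x_{v,I\setminus\{v\}}$. These $\binom Nm$ symbols have total length $N/m$. Every receiver can decode once each part $x_{v,S}$ has been delivered to all members of $S$.

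For this delivery, choose a uniformly random $m$-set $J$. For each $v\in J$, choose a uniformly random $(m-1)$-set $S_v$ of common in-neighbors of $J\setminus\{v\}$ with $v\notin S_v$. Call $\{x_{v,S_v}:v\in J\}$ a \emph{bundle}. The XOR of one piece of each part in a bundle delivers all $m$ pieces, because the members of $S_v$ know the messages of $J\setminus\{v\}$.

A given part $x_{v,S}$ can occur only if $v\in J$ and $J\setminus\{v\}$ consists of common out-neighbors of $S$. There are $(1+O(1/L))\binom{\mu}{m-1}$ such sets $J$. For each of them, $S$ is one of $(1+O(1/L))\binom{\mu}{m-1}$ equally likely values of $S_v$. So every part occurs with probability $(1+O(1/L))/\binom Nm$.

Now time-share the bundles in proportion to their probabilities, which are rational. For a suitable $t$, a total of $(1+O(1/L))\binom Nm$ part lengths delivers every part in full, with any surplus padded by zeros. This adds length $(1+o(1))N/m$.
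\end{IEEEproof}

\section{Comparison with Existing Techniques}\label{sec:comp}

\subsection{Clique, cycle and coloring schemes save at most half on oriented digraphs}

\begin{proposition}\label{prop:old}
On every oriented digraph, each of the following has length at least $N/2$, also in its fractional version: clique cover, cycle cover, partial clique cover, the local chromatic number scheme, and the interlinked cycle cover of \cite{ICC}.
\end{proposition}

\begin{IEEEproof}
A partial clique on $n$ vertices saves its minimum out-degree, which is below $n/2$. Cliques and cycles are special cases. In a local coloring, each color class is a clique of $D$, and so a single vertex. A receiver of out-degree below $N/2$ therefore sees colors of total weight above $N/2$.

In the structures of \cite{ICC}, non-inner vertices have out-degree one, and $K$ inner vertices save $K-1$ symbols. Two inner vertices that both lack a non-inner in-neighbor would be joined by opposite arcs. So there are at least $K-1$ non-inner vertices, and the structure saves less than half of its symbols. The bounds for single structures are preserved by time-sharing.
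\end{IEEEproof}

On almost every tournament, these schemes are thus longer than the MAIS bound by a factor $\Omega(N/\log N)$. They are longer than the $\MICC$ code by a factor $\Omega(\log N/(\log\log N)^2)$.

\subsection{The $\GICC$ scheme also passes the barrier}

The generalization made in \cite{GICC} escapes Proposition~\ref{prop:old} even without merging, although the gain we can prove is smaller. Let $\ell_{\GICC}(D)$ be the length of the best cover by disjoint $\GIC$s.

\begin{theorem}\label{thm:gicc}
Fix $c\ge1$. If $\MAIS(D)\le(\log N)^c$, then $\ell_{\GICC}(D)\le N/(\log N)^{1/2-o(1)}$.
\end{theorem}

\begin{IEEEproof}
Shigeta and Amano \cite{SA} construct, on a set of $K$ elements, $K^{1/2+o(1)}$ pairs $(A_z,B_z)$ of disjoint nonempty subsets with two properties. The products $A_z\times B_z$ are pairwise disjoint. For all $i\ne j$, their union contains $(i,j)$ or $(j,i)$.

Make the $K$ elements inner vertices. Add a non-inner vertex $z$ for each pair, with arcs from $A_z$ and to $B_z$. For $i\neq j$, add the arc $i\to j$ when $(i,j)$ lies in no product. The result is an oriented $K$-$\GIC$ $H$ with a code of length $K^{1/2+o(1)}$.

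Let $k=\lceil L^c\rceil$, $\Delta=\lfloor X_k\rfloor=L^{1-o(1)}$ and $K=\lfloor\Delta/2\rfloor$. For large $N$, the digraph $H$ has at most $\Delta$ vertices, and hence degrees at most $\Delta$. Since $D$ has no acyclic set of size $k+1$, Proposition~\ref{prop:find}(b) covers all but $\sqrt N$ vertices by disjoint copies of $H$ and cliques of size above $\Delta$. Cliques are $\GIC$s, so $\ell_{\GICC}(D)\le NK^{-1/2+o(1)}+\sqrt N$.
\end{IEEEproof}

\section{Conclusion}

Interlinked cycles that share their coded symbols can take the place of cliques when side information is one-way. They bring the approximation factor for general digraphs within $O((\log\log N)^2)$ of the one known for symmetric side information. Up to the same factor, they attain the best ratio to the MAIS bound that scalar linear codes over a fixed finite field can guarantee. We do not know whether this factor is necessary, and our lower bound does not cover vector or non-linear codes. We also leave open whether $\MAIS(D)=N^{o(1)}$ already forces $\beta(D)=o(N)$.

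\begin{thebibliography}{99}
\bibitem{BK} Y.~Birk and T.~Kol, ``Informed-source coding-on-demand (ISCOD) over broadcast channels,'' in \emph{Proc. IEEE INFOCOM}, 1998.
\bibitem{BBJK} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{CASL} M.~A.~R. Chaudhry, Z.~Asad, A.~Sprintson, and M.~Langberg, ``On the complementary index coding problem,'' in \emph{Proc. IEEE ISIT}, 2011.
\bibitem{NTZ} M.~J. Neely, A.~S. Tehrani, and Z.~Zhang, ``Dynamic index coding for wireless broadcast networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{SDL} K.~Shanmugam, A.~G. Dimakis, and M.~Langberg, ``Local graph coloring and index coding,'' in \emph{Proc. IEEE ISIT}, 2013.
\bibitem{ICC} C.~Thapa, L.~Ong, and S.~J. Johnson, ``A new index coding scheme exploiting interlinked cycles,'' in \emph{Proc. IEEE ISIT}, 2015.
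\bibitem{GICC} C.~Thapa, L.~Ong, and S.~J. Johnson, ``Generalized interlinked cycle cover for index coding,'' arXiv:1504.04806, 2015.
\bibitem{BKL} A.~Blasiak, R.~Kleinberg, and E.~Lubetzky, ``Broadcasting with side information: Bounding and approximating the broadcast rate,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.
\bibitem{CH} D.~Chawin and I.~Haviv, ``Improved approximation algorithms for index coding,'' arXiv:2408.08382, 2024.
\bibitem{EM} P.~Erd\H{o}s and L.~Moser, ``On the representation of directed graphs as unions of orderings,'' \emph{Publ. Math. Inst. Hungar. Acad. Sci.}, vol.~9, 1964.
\bibitem{VR} M.~B. Vaddi and B.~S. Rajan, ``A generalisation of interlinked cycle structures and their index coding capacity,'' arXiv:1901.06804, 2019.
\bibitem{MT} M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.
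\bibitem{FS} J.~Fox and B.~Sudakov, ``Induced Ramsey-type theorems,'' \emph{Adv. Math.}, vol.~219, 2008.
\bibitem{PR} H.~J. Pr\"omel and V.~R\"odl, ``Non-Ramsey graphs are $c\log n$-universal,'' \emph{J. Combin. Theory Ser. A}, vol.~88, 1999.
\bibitem{EH} P.~Erd\H{o}s and A.~Hajnal, ``Ramsey-type theorems,'' \emph{Discrete Appl. Math.}, vol.~25, 1989.
\bibitem{ESzem} P.~Erd\H{o}s and E.~Szemer\'edi, ``On a Ramsey type theorem,'' \emph{Period. Math. Hungar.}, vol.~2, 1972.
\bibitem{GRR} R.~L. Graham, V.~R\"odl, and A.~Ruci\'nski, ``On graphs with linear Ramsey numbers,'' \emph{J. Graph Theory}, vol.~35, 2000.
\bibitem{BH} R.~Boppana and M.~M. Halld\'orsson, ``Approximating maximum independent sets by excluding subgraphs,'' \emph{BIT}, vol.~32, 1992.
\bibitem{GRW} A.~Golovnev, O.~Regev, and O.~Weinstein, ``The minrank of random graphs,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
\bibitem{FHLT} M.~Friesen, A.~Hamed, T.~Lee, and D.~O. Theis, ``Fooling-sets and rank,'' \emph{European J. Combin.}, vol.~48, 2015.
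\bibitem{SA} M.~Shigeta and K.~Amano, ``Ordered biclique partitions and communication complexity problems,'' \emph{Discrete Appl. Math.}, vol.~184, 2015.
\bibitem{DHS} M.~Dietzfelbinger, J.~Hromkovi\v{c}, and G.~Schnitger, ``A comparison of two lower-bound methods for communication complexity,'' \emph{Theoret. Comput. Sci.}, vol.~168, 1996.
\bibitem{ESzek} P.~Erd\H{o}s and G.~Szekeres, ``A combinatorial problem in geometry,'' \emph{Compositio Math.}, vol.~2, 1935.
\end{thebibliography}

\appendices

\section{Proof of Proposition~\ref{prop:find}}\label{app:find}

We use four lemmas. The first two show that if we fail to find $H$, we obtain a large set that is nearly acyclic. The last two turn such a set into an acyclic set or a clique.

\begin{lemma}\label{lem:embed}
Let $H$ be an oriented digraph with $n$ vertices and degrees at most $\Delta$, where $\Delta\ge1$. Let $0<p<1$ and $Q=4n\Delta p^{-\Delta}$. Given $U\subseteq V(D)$ with $|U|\ge n$, one can find in polynomial time either a copy of $H$ in $U$, or disjoint sets $A,B\subseteq U$, each of size at least $2|U|/Q$, with one of these properties:
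\begin{enumerate}
\item[(i)] every vertex of $A$ has fewer than $p|B|$ out-neighbors in $B$;
\item[(ii)] every vertex of $A$ has fewer than $p|B|$ in-neighbors in $B$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Give the vertices $v$ of $H$ disjoint candidate sets $C_v\subseteq U$ of size $\lfloor|U|/n\rfloor\ge|U|/(2n)$, and place them one at a time. Suppose that $v$ is next and $u$ is an unplaced neighbor of $v$. As $H$ is oriented, it prescribes a single direction between $v$ and $u$. Call $x\in C_v$ \emph{bad for $u$} if fewer than $p|C_u|$ vertices of $C_u$ are joined to $x$ in that direction.

If some $x\in C_v$ is bad for no such $u$, place $v$ at $x$. Shrink each such $C_u$ to its vertices that are joined to $x$ in the prescribed direction. A candidate set is shrunk at most $\Delta$ times, so it always has at least $p^\Delta|U|/(2n)>0$ vertices. If all vertices get placed, we have a copy of $H$.

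Otherwise, at some step every $x\in C_v$ is bad for some $u$. For one of the at most $\Delta$ choices of $u$, the set $A$ of vertices bad for $u$ has size at least $|C_v|/\Delta\ge2|U|/Q$. Take $B=C_u$.
\end{IEEEproof}

In an ordered set of vertices, an arc is \emph{backward} if its head precedes its tail.

\begin{lemma}\label{lem:order}
Let $H,p,Q$ be as in Lemma~\ref{lem:embed}, and let $d\ge0$ and $s\ge1$ be integers. If $|U|\ge sQ^d$, one can find in polynomial time either a copy of $H$ in $U$, or an ordered set $W\subseteq U$ of size $2^ds$ with at most $(2^{-d}+2p)|W|^2/2$ backward arcs.
\end{lemma}

\begin{IEEEproof}
We use induction on $d$, and stop whenever a copy of $H$ appears. For $d=0$, take any $s$ vertices in any order.

For $d\ge1$, Lemma~\ref{lem:embed} gives sets $A$ and $B$ of size at least $2sQ^{d-1}$. Call an arc \emph{rare} if it goes from $A$ to $B$ in case (i), or from $B$ to $A$ in case (ii). By induction, find $W_A\subseteq A$ of size $z=2^{d-1}s$. Fewer than $pz|B|$ rare arcs meet $W_A$. So at least half of the vertices of $B$ are joined to $W_A$ by at most $2pz$ rare arcs. By induction, find $W_B$ of size $z$ among these vertices.

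Concatenate $W_A$ and $W_B$ so that the backward arcs between them are the rare ones. The number of backward arcs is at most
\[
(2^{1-d}+2p)z^2+2pz^2=(2^{-d}+2p)(2z)^2/2 .
\]
The recursion uses Lemma~\ref{lem:embed} fewer than $2^d\le N$ times.
\end{IEEEproof}

Color a pair of vertices in an ordered set \emph{red} if it has no backward arc, \emph{green} if it has only the backward arc, and \emph{blue} if it has both arcs. A set has a color if all its pairs do. Red sets and green sets are acyclic, and blue sets are cliques. The next lemma is the Erd\H{o}s--Szekeres argument \cite{ESzek} for three colors.

\begin{lemma}\label{lem:es}
Let $a,b,c\ge0$ be integers. In an ordered set of at least $f(a,b,c)\triangleq(a+b+c)!/(a!\,b!\,c!)$ vertices, one can find in polynomial time a red set of size $a+1$, a green set of size $b+1$, or a blue set of size $c+1$.
\end{lemma}

\begin{IEEEproof}
If $abc=0$, one vertex suffices. Otherwise
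\[
f(a,b,c)=f(a-1,b,c)+f(a,b-1,c)+f(a,b,c-1).
\]
Pick a vertex $x$, and sort the other vertices by the color of their pair with $x$. For some color, the class is at least as large as the corresponding term on the right. Recurse into that class, and add $x$ if the set found has that color.
\end{IEEEproof}

The last lemma follows the exchange argument of Erd\H{o}s and Szemer\'edi \cite{ESzem}.

\begin{lemma}\label{lem:exchange}
Let $1\le r\le k$ be integers, and let $\delta=r/(8k)$. Let $W$ be an ordered set with $|W|\ge8(9k/r)^{3r}$ and at most $\delta|W|^2/2$ backward arcs. One can find in $W$, in polynomial time, an acyclic set of size $k+1$ or a clique of size $r+1$.
\end{lemma}

\begin{IEEEproof}
Put $E=(9k/r)^r$, so that $k\le E\le|W|/8$. Say that two vertices \emph{conflict} if their pair is not red. Let $W'$ be the set of vertices with at most $2\delta|W|$ conflicts. Then $|W'|\ge|W|/2$. We maintain a red set $I\subseteq W'$, initially empty, and we are done once $|I|>k$.

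Suppose that $|I|\le k$. The vertices of $I$ have at most $2\delta k|W|=r|W|/4$ conflicts in total. So at most $|W|/4$ vertices conflict with more than $r$ members of $I$. This leaves at least $|W|/4-k\ge|W|/8\ge E^3$ vertices of $W'\setminus I$ that conflict with at most $r$ members of $I$.

The set $I$ has at most $(ek/r)^r\le E$ subsets of size at most $r$. Hence some $Z\subseteq W'\setminus I$ with $|Z|\ge E^2$ consists of vertices whose conflicts in $I$ form one and the same set $S$, with $|S|\le r$. Since
\[
f(r,k,r)=\binom{k+2r}{r}\binom{k+r}{r}\le(3ek/r)^{2r}\le E^2,
\]
Lemma~\ref{lem:es} applies to $Z$. A green set of size $k+1$ or a blue set of size $r+1$ finishes the search. A red set $R$ of size $r+1$ gives the larger red set $(I\setminus S)\cup R\subseteq W'$. So there are at most $k+1$ iterations.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:find}]
(a) For integers $x,y\ge0$,
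\[
\binom{x+y}{x}=\sum_j\binom xj\binom yj\le\sum_j\frac{(xy)^j}{(j!)^2}\le e^{2\sqrt{xy}}.
\]
Let $c=\lfloor L^2/(400k)\rfloor$. As $k\le L/8$,
\[
f(k,k,c)=\binom{2k}{k}\binom{2k+c}{c}\le2^{2k+5\sqrt{kc}}\le\sqrt N .
\]
Order $U$ arbitrarily and apply Lemma~\ref{lem:es}.

(b) Write $\lambda=\lambda_k\ge1$. Since $1\le\Delta\le X_k$, we have $L\ge2^{12}\lambda^2$. Set
\[
r=\Big\lfloor\frac{L}{512\lambda}\Big\rfloor,\quad
d=\Big\lceil\log\frac{24k}{r}\Big\rceil,\quad p=2^{-d},
\]
and $s=\lceil N^{1/4}\rceil$. Then $1\le r\le k$ and
\[
k/r\le1024\lambda k/L\le1024\lambda2^\lambda\le2^{12\lambda}.
\]
It follows that $\log(9k/r)\le16\lambda$ and $5\le d\le18\lambda$.

As $H$ has at most $4^\Delta$ vertices,
\[
\log Q\le2+2\Delta+\log\Delta+d\Delta\le2d\Delta .
\]
So $d\log Q\le648\lambda^2\Delta\le L/6$, and $sQ^d\le2N^{5/12}\le\sqrt N$. Lemma~\ref{lem:order} therefore gives a copy of $H$, or an ordered set $W$ with $|W|\ge N^{1/4}$ and at most $3\cdot2^{-d}|W|^2/2$ backward arcs.

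In the second case, $3\cdot2^{-d}\le r/(8k)$ and
\[
\log\big(8(9k/r)^{3r}\big)\le3+48r\lambda\le L/4 .
\]
So Lemma~\ref{lem:exchange} gives an acyclic set of size $k+1$, or a clique of size $r+1>L/(512\lambda)\ge\Delta$.
\end{IEEEproof}

\section{Proof of the Lower Bound in Theorem~\ref{thm:tour}}\label{app:lower}

The theorem of \cite{GRW} is stated for random graphs, so we give its argument for tournaments in full. Let $\rho=1/(16L)$. Suppose that a matrix of rank at most $\rho N$, over a field with at most $N$ elements, fits $T_N$. Choose a minimal nonempty vertex set $S$ whose principal submatrix $M$ has rank at most $\rho|S|$. Let $n=|S|$, let $r\le\rho n$ be the rank of $M$, and let $s$ be its number of nonzero entries. List its rows so that their numbers of nonzero entries are $e_1\le\dots\le e_n$.

First, $n\le\rho s$. To see this, order $S$ at random, and keep each index that comes first in the support of its own row. The kept indices give a triangular submatrix with nonzero diagonal. Taking expectations,
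\[
\rho n\ge r\ge\sum_i1/e_i\ge n^2/s .
\]

Second, $M$ has a row basis with at most $\rho s$ nonzero entries. Let $r_i$ be the rank of the first $i$ rows. By the minimality of $S$, we have $r_i\ge\rho i\ge ri/n$ for $i<n$. Choose a basis greedily along the list. Its number of nonzero entries is
\begin{align*}
\sum_ie_i(r_i-r_{i-1})&=e_nr-\sum_{i<n}(e_{i+1}-e_i)r_i\\
&\le\frac rn\sum_ie_i\le\rho s .
\end{align*}
In the same way, $M$ has a column basis with at most $\rho s$ nonzero entries.

Record each nonzero entry of these bases by its row, column and value. The record determines the index sets $R$ and $R'$ of the row and column bases. It determines $S$, because every column of $M$ is nonzero and so meets the row basis in a nonzero entry. It then determines
\[
M=M[S,R']\,M[R,R']^{-1}M[R,S].
\]
Each basis is a set of at most $\rho s$ out of fewer than $N^3$ triples, and there are at most $N\le N^{\rho s}$ fields. So for a given $s$ there are at most $N^{7\rho s}=2^{7s/16}$ candidates for $M$.

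A candidate requires $s-n\ge15s/16$ specified arcs. These are all present in $T_N$ with probability at most $2^{-15s/16}$; the probability is zero if two of them are opposite. Finally, $s\ge n/\rho\ge16L$. The probability that some candidate occurs is therefore at most $\sum_{s\ge16L}2^{-s/2}$, which tends to zero. \hfill$\blacksquare$

\end{document}
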